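\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\FDRdir}{\mathrm{FDR}_{\mathrm{dir}}}
\newcommand{\STSdir}{\mathrm{STS}_{\mathrm{dir}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sign-Determining Confidence Intervals for\\ Adaptive False Discovery Rate Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

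\begin{document}
\maketitle

\begin{abstract}
Leung and Tran proved that two adaptive false discovery rate (FDR) procedures control the directional FDR under independence, and asked for adaptive procedures that report non-trivial sign-determining confidence intervals. We show that such intervals cost no discoveries. Each sign declared by either procedure can be replaced by a confidence bound strictly away from zero, with the false coverage rate controlled at the same level in finite samples. For normal or $t$ statistics, this holds for every $p$-value procedure that controls the FDR under independence. For Storey's procedure and normal data, our bounds are asymptotically optimal when the other effects are zero or large, and bounded intervals are then impossible without giving up discoveries. We also halve the directional FDR bound of Storey's procedure when no effect is zero, and extend the procedure and its intervals to normal statistics with any known correlation matrix.
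\end{abstract}

\section{Introduction}\label{sec:intro}

Let $z_1,\dots,z_m$ be real test statistics, the law of $z_i$ being governed by an unknown effect $\theta_i\in\mathbb{R}$, and put $[m]\equiv\{1,\dots,m\}$. A directional procedure selects a set $\cR\subseteq[m]$ and claims, for each $i\in\cR$, that $\theta_i$ has the sign of $z_i$. Its \emph{directional false discovery rate} is
\[
\FDRdir\equiv\E\left[\frac{|\{i\in\cR:\sgn(z_i)\neq\sgn(\theta_i)\}|}{1\vee|\cR|}\right],
\]
where $\sgn(0)=0$. A sign does not say how far an effect is from zero. If an interval $CI_i$ is reported for each $i\in\cR$, the relevant error rate is the \emph{false coverage rate} of \citet{BY05},
\[
\FCR\equiv\E\left[\frac{|\{i\in\cR:\theta_i\notin CI_i\}|}{1\vee|\cR|}\right].
\]
We call the intervals \emph{compatible} if $CI_i\subseteq(0,\infty)$ when $z_i>0$ and $CI_i\subseteq(-\infty,0)$ when $z_i<0$. We call them \emph{informative} if, almost surely, each lies at a positive distance from zero. For compatible intervals a wrong sign is a failure to cover, so $\FDRdir\le\FCR$, with equality for the trivial choice of the two open half-lines.

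For independent statistics, \citet{BY05} showed that the Benjamini--Hochberg (BH) procedure at level $q$ has $\FDRdir\le q(1+\pi)/2$, where $\pi$ is the proportion of zero effects; see also \citet{GR15}. \citet{WY20} constructed intervals contained in $(0,\infty)$ or $(-\infty,0]$, with $\FCR\le q$, for the selections of BH at a level between $q$ and $2q$. These methods do not adapt to $\pi$. \citet[Theorems 2.1 and 3.1]{LT24} proved $\FDRdir\le q$ for two methods that do: the procedure of \citet{STS04} with signs added, called $\STSdir$, and a data-masking procedure called ZDIRECT. In their Section~5 they pose the problem of finding non-trivial sign-determining intervals for adaptive selections of this kind. Since then, \citet{HS24} have obtained directional guarantees for closed testing by conditioning on the observed signs, and stronger adaptive FDR procedures have been developed \citep{GaR26,IWR26}. We know of no solution to the interval problem. The obstacle is that an adaptive procedure may already spend almost all of $q$ on the zero effects, which seems to leave nothing for covering the others.

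We solve this problem and strengthen both theorems of Leung and Tran.
\begin{enumerate}[label=(\roman*)]
\item The discoveries of $\STSdir$ admit explicit compatible and informative intervals with $\FCR\le q$. Moreover, $\STSdir$ has $\FDRdir\le q/2$ when no effect is zero (Theorem~\ref{thm:sts}).
\item For normal data, these intervals are asymptotically most accurate when the other effects are zero or large, and no valid compatible intervals are bounded there (Theorem~\ref{thm:opt}). A modified selection rule does give bounded intervals (Theorem~\ref{thm:bounded}).
\item Compatible and informative intervals with $\FCR\le q$ exist for ZDIRECT. For normal or $t$ statistics, they exist for every $p$-value procedure that controls the FDR under independence (Theorem~\ref{thm:all}).
\item A procedure that reduces to the one in (i) under independence controls the FCR for normal statistics with any known correlation matrix (Theorem~\ref{thm:dep}).
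\end{enumerate}

The idea behind (i) is that a non-zero effect sometimes produces a large $p$-value, and is then counted as a null by the estimator of $\pi$. The procedure therefore sets aside some error for that effect, and at most half of it is needed for wrong signs. We spend the remainder on a confidence bound.

\subsection{Notation and assumptions}\label{sec:notation}

When $\theta_i=\theta$, the statistic $z_i$ has distribution function $F_{i,\theta}$ and Lebesgue density $f_{i,\theta}>0$. We write $\bar F_{i,\theta}\equiv1-F_{i,\theta}$ and $L_{i,\theta}\equiv f_{i,\theta}/f_{i,0}$. The first two assumptions are those of \citet{LT24}. The third is used only to show that the intervals are informative.

\begin{assumption}\label{as:sym}
The null density is symmetric: $f_{i,0}(-z)=f_{i,0}(z)$ for all $z$.
\end{assumption}
\begin{assumption}\label{as:mlr}
For $\theta<\theta'$, the ratio $f_{i,\theta'}(z)/f_{i,\theta}(z)$ is non-decreasing in $z$.
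\end{assumption}
\begin{assumption}\label{as:cont}
For every $z$, $f_{i,\theta}(z)\to f_{i,0}(z)$ as $\theta\to0$.
\end{assumption}

All three hold for the normal and noncentral $t$ families. Computing the intervals requires the families $\{f_{i,\theta}\}$ to be known. The \emph{normal model} means independent $z_i\sim N(\theta_i,1)$, and $\phi$, $\Phi$, $\bar\Phi$ are the standard normal density, distribution function and upper tail.

The two-sided $p$-values are $p_i\equiv2F_{i,0}(-|z_i|)$. With $x_{i,t}\equiv-F_{i,0}^{-1}(t/2)$, we have $p_i\le t$ if and only if $|z_i|\ge x_{i,t}$. We drop the index $i$ when it is not needed. Throughout, $q,\lambda\in(0,1)$ are fixed, $\cR(t)\equiv\{i:p_i\le t\}$, and
\[
W\equiv|\{i:p_i>\lambda\}|,\qquad W_0\equiv|\{i:p_i>\lambda,\ \theta_i=0\}|,\qquad
w_i(\theta)\equiv\frac{P_{\theta_i=\theta}(p_i>\lambda)}{1-\lambda}.
\]

The reflection $(z_i,\theta_i)\mapsto(-z_i,-\theta_i)$ preserves the assumptions. We therefore define intervals only for $z_i>0$. For $z_i<0$, the definition is applied to the reflected problem and the result is reflected back. We set $\inf\varnothing=\infty$, and an empty interval counts as a failure to cover.

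\section{Coverage control with Storey et al.'s adaptive procedure}\label{sec:sts}

The first two steps of the following algorithm are those of $\STSdir$. The third replaces its sign declarations.

\begin{algo}[$\STSdir$ with confidence bounds]\label{alg:sts}\leavevmode
\begin{enumerate}
\item Compute $\hat m\equiv(1+W)/(1-\lambda)$.
\item Compute $\hat t\equiv\sup\{t\in[0,\lambda]:\hat m t\le q(1\vee|\cR(t)|)\}$ and select $\cR\equiv\cR(\hat t)$.
\item For $i\in\cR$ with $z_i>0$, report $CI_i\equiv[\ell_i,\infty)\setminus\{0\}$, where
\begin{equation}\label{eq:ell}
\ell_i\equiv\inf\left\{\theta\ge0:\ \bar F_{i,\theta}(z_i)+F_{i,\theta}(-x_{i,\hat t})>\hat t\,w_i(\theta)\right\}.
\end{equation}
\end{enumerate}
\end{algo}

The term $F_{i,\theta}(-x_{i,\hat t})$ is the chance of a discovery with the wrong sign. Charging only this much to the left tail is the device behind the modified quasi-conventional interval of \citet{WY20}. Error levels that vary with the parameter were used for simultaneous intervals by \citet{BS14}. The new ingredient is the weight $w_i(\theta)$, the expected contribution of coordinate $i$ to $\hat m$.

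\begin{theorem}[FCR control of $\STSdir$]\label{thm:sts}
Suppose that $z_1,\dots,z_m$ are independent and that Assumptions~\ref{as:sym} and~\ref{as:mlr} hold. For every $\btheta\in\mathbb{R}^m$, Algorithm~\ref{alg:sts} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\FCR\le q\,P(W\ge1)\le q$. Under Assumption~\ref{as:cont}, the intervals are informative.
\item With $c_i\equiv P(p_i\le\lambda,\ \sgn(z_i)\ne\sgn(\theta_i))/\lambda$,
\[
\FDRdir\le q\,\min\left\{\E\left[\frac{W+W_0}{2(1\vee W)}\right],\ 1-\prod_{i=1}^m\bigl(1-(1-\lambda)c_i\bigr)\right\}.
\]
In particular, $\FDRdir\le q/2$ if no $\theta_i$ is zero.
\item In the normal model, $\FCR\ge q\,P(\cE)$, where $\cE\equiv\{\lambda W\ge q(1-\lambda)(m+1-W)\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sts}. It builds on the leave-one-out analysis of adaptive BH procedures \citep{BKY06,BR09,IWR26}, with the sum taken over all coordinates rather than over the nulls.

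\medskip\noindent\textbf{Remarks.}
The bound in \citet[Theorem 2.1]{LT24} equals the second bound in (b) with $c_i$ replaced by $P(\sgn(z_i)\ne\sgn(\theta_i))$. This probability is at least $c_i$ by Lemma~\ref{lem:mlr}, so (b) contains their theorem.

Part (c) shows that the intervals use essentially all of the level. For $\lambda=0.5$ and $q=0.1$, the event $\cE$ is $\{W\ge(m+1)/11\}$. The FCR is then exponentially close to $q$ along every sequence of configurations with $\liminf\E[W]/m>1/11$.

The constant $1/2$ in (b) is sharp. In the normal model, as all $\theta_i$ decrease to zero, $\FDRdir$ tends by symmetry to half the FCR at $\btheta=0$. By (a) and (c), that FCR tends to $q$ as $m\to\infty$.

In the normal model, $\ell_i$ is the unique positive $\theta$ at which the two sides of the inequality in \eqref{eq:ell} are equal (Lemma~\ref{lem:normal}). For $\lambda=0.5$ and $\hat t=0.1$, the observations $z_i=1.95$, $2.55$ and $4.11$ give $\ell_i\approx0.5$, $1$ and $2$.

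\subsection{Optimality of the intervals}\label{sec:opt}

The intervals of Algorithm~\ref{alg:sts} are unbounded. Also, in the normal model with $\hat t$ fixed, $\ell_i=(z_i+x_\lambda)/2+o(1)$ as $z_i\to\infty$ (Lemma~\ref{lem:normal}), so only about half of a large effect is certified. The next result, proved in Appendix~\ref{app:opt}, shows that both features are forced by the selection rule.

\begin{theorem}[Optimality for the $\STSdir$ discoveries]\label{thm:opt}
In the normal model, for each $m$ let $(CI_i')_{i\in\cR}$ be compatible intervals for the $\STSdir$ discoveries, with $\FCR\le q$ for all $\btheta\in\mathbb{R}^m$. They may depend on all the data and may be randomized. Suppose that $m_0$ of $\theta_2,\dots,\theta_m$ are zero, that the others have absolute value at least $x_\lambda+\sqrt{2\log m}$, and that
\[
m_0/m\to\pi\in(0,1),\qquad t_*\equiv\frac{q(1-\pi)}{\pi(1-q)}<\lambda .
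\]
Write $P_{m,\theta}$ for the law when $\theta_1=\theta$, and $CI_1$ for the interval of Algorithm~\ref{alg:sts}.
\begin{enumerate}[label=(\alph*)]
\item For all $0<\theta<\theta'$,
\[
\limsup_{m\to\infty}P_{m,\theta'}(1\in\cR,\ \theta\notin CI_1')\le\lim_{m\to\infty}P_{m,\theta'}(1\in\cR,\ \theta\notin CI_1).
\]
\item For all $\theta'\in\mathbb{R}$ and $M>0$, $P_{m,\theta'}(1\in\cR,\ CI_1'\subseteq[-M,M])\to0$.
\end{enumerate}
\end{theorem}

Here $t_*$ is the limit of $\hat t$, so the condition $t_*<\lambda$ says that the cap at $\lambda$ is inactive.

\subsection{Bounded intervals and weak signs}\label{sec:bounded}

By Theorem~\ref{thm:opt}(b), bounded compatible intervals require a different selection. It is enough to shrink $\hat m$ slightly towards $m$. We also allow the weak sign convention of \citet{WY20}, in which an interval may lie in $(0,\infty)$ or in $(-\infty,0]$. This is the convention in which Leung and Tran state their problem, and it permits selection at up to twice the level.

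Fix $\eps\in[0,1]$ and $\kappa\in[1,2]$, and put
\begin{equation}\label{eq:gen}
\hat m\equiv\eps m+(1-\eps)\frac{1+W}{1-\lambda},\qquad
\hat t\equiv\sup\{t\in[0,\lambda]:\hat mt\le\kappa q(1\vee|\cR(t)|)\}.
\end{equation}
Select $\cR\equiv\cR(\hat t)$. Let $w_i^\eps\equiv\eps+(1-\eps)w_i$. For $i\in\cR$ with $z_i>0$, set $t=\hat t$ and $\alpha=t/\kappa$, and report $CI_i\equiv[\ell_i,v_i]\cap(0,\infty)$, where
\begin{equation}\label{eq:genCI}
\begin{aligned}
\ell_i&\equiv\inf\left\{\theta\ge0:\ \bar F_{i,\theta}(z_i)+\max\{F_{i,\theta}(-x_{i,t}),\,\eps\alpha/2\}>\alpha\,w_i^\eps(\theta)\right\},\\
v_i&\equiv\sup\left\{\theta\ge0:\ F_{i,\theta}(z_i)>\eps\alpha/2\right\}.
\end{aligned}
\end{equation}
For $z_i<0$ we reflect, except that zero is not removed from the interval when $\kappa>1$. Algorithm~\ref{alg:sts} is the case $(\eps,\kappa)=(0,1)$.

\begin{theorem}[FCR control with bounded intervals]\label{thm:bounded}
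Under independence and Assumptions~\ref{as:sym} and~\ref{as:mlr}, the procedure \eqref{eq:gen}--\eqref{eq:genCI} has $\FCR\le q$ for every $\btheta$. In the normal model its intervals are bounded if $\eps>0$. If also $\kappa<2$, then
\[
CI_i\subseteq[z_i-d,\ z_i+d],\qquad d\equiv\bar\Phi^{-1}\bigl(\eps\hat t\,(1/\kappa-1/2)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sts}. The corresponding procedure of \citet{WY20} selects by BH at level $\kappa q$. Ours selects by BH at level $\kappa qm/\hat m$, capped at $\lambda$. If $\kappa q\le\lambda$, it makes all of their selections whenever the estimated null proportion $(1+W)/((1-\lambda)m)$ is at most one. Their intervals can be shorter for large effects.

\section{Coverage control with data masking and general FDR procedures}\label{sec:all}

The analysis so far uses the form of Storey's estimator. We now show that FDR control itself is enough. A \emph{selection rule} is a measurable map $(p,s)\mapsto\cR(p,s)\subseteq[m]$, which we apply to the $p$-values and the signs $s_i=\sgn(z_i)$. For independent random variables $Y_1,\dots,Y_m$ with densities on $(0,1)$ and a set $\cN\subseteq[m]$, consider the inequality
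\begin{equation}\label{eq:fdr}
\E\left[\frac{|\cR(Y,s)\cap\cN|}{1\vee|\cR(Y,s)|}\right]\le q .
\end{equation}
We allow either of two notions of validity.
\begin{enumerate}
\item[(V1)] For every fixed $s\in\{-1,1\}^m$, \eqref{eq:fdr} holds whenever the $Y_i$, $i\in\cN$, have non-decreasing densities.
\item[(V2)] The rule does not depend on $s$, and \eqref{eq:fdr} holds whenever the $Y_i$, $i\in\cN$, are uniform.
\end{enumerate}
Neither requires the rule to be monotone or symmetric. Condition (V2) is ordinary FDR control under independence. Condition (V1) holds for every $p$-value procedure that is valid for independent super-uniform nulls. Examples are the two-stage procedure of \citet{BKY06}, the min-Storey procedure of \citet{GaR26} and the Storey+ procedure of \citet{IWR26}.

ZDIRECT also satisfies (V1). For fixed $s$, its masked value for index $i$ is equivalent to $\min(p_i,1-p_i)$. Its candidate rejection and acceptance sets are the masked indices with $p_i\le1/2$ and with $p_i>1/2$. It is thus the threshold-free form of AdaPT, with the signs as covariates. By \citet[Theorem 1 and Section 6.1]{LF18}, AdaPT satisfies \eqref{eq:fdr} if the null $p$-values are independent of each other and of the non-nulls, and obey $P(Y_i\in[a,b])\le P(Y_i\in[1-b,1-a])$ for $0\le a\le b\le1/2$. A non-decreasing density has this property.

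\begin{algo}[Confidence bounds for a given selection rule]\label{alg:all}\leavevmode
\begin{enumerate}
\item Apply the rule to obtain $\cR$.
\item Let $h_i(x)$ be the value of $\one(i\in\cR)/(1\vee|\cR|)$ when $z_i$ is replaced by $x$ and the other statistics are kept fixed.
\item For $i\in\cR$ with $z_i>0$, report $CI_i\equiv[\ell_i,\infty)\setminus\{0\}$, where
\begin{equation}\label{eq:ellall}
\ell_i\equiv\inf\left\{\theta\ge0:\ \int_{z_i}^\infty h_i(x)f_{i,\theta}(x)\,dx>L_{i,\theta}(0)\int_0^\infty h_i(x)f_{i,0}(x)\,dx\right\}.
\end{equation}
\end{enumerate}
\end{algo}

For the intervals under (V2) we need the condition
\begin{equation}\label{eq:mid}
L_{i,\theta}(x)+L_{i,\theta}(-x)\ge2L_{i,\theta}(0)\quad\text{for all }i,\theta,x .
\end{equation}
It holds for the normal family, where $L_\theta$ is convex. It also holds for the noncentral $t$ family with $\nu$ degrees of freedom. There $L_\theta(x)$ is proportional to $\int_0^\infty r^\nu e^{-r^2/2+\theta ry}\,dr$, which is convex in the odd function $y=x/\sqrt{\nu+x^2}$ of $x$.

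\begin{theorem}[From FDR control to FCR control]\label{thm:all}
Suppose that $z_1,\dots,z_m$ are independent and that Assumptions~\ref{as:sym} and~\ref{as:mlr} hold. For every $\btheta\in\mathbb{R}^m$:
\begin{enumerate}[label=(\alph*)]
\item A rule satisfying (V1) or (V2) has $\FDRdir\le q$.
\item Under (V1), or under (V2) and \eqref{eq:mid}, Algorithm~\ref{alg:all} has $\FCR\le q$.
\item Under Assumption~\ref{as:cont}, the intervals of Algorithm~\ref{alg:all} are informative.
\end{enumerate}
\end{theorem}

Applied to ZDIRECT, parts (b) and (c) strengthen \citet[Theorem 3.1]{LT24} without changing its discoveries. Part (a) under (V1) is essentially the sign-conditioning argument of \citet{HS24}, and we do not claim it as new. That argument does not cover (V2), because a wrong-signed statistic does not have a uniform $p$-value, and it gives no intervals.

The proof, in Appendix~\ref{app:all}, labels some \emph{correctly} signed statistics as nulls, at random. The FDR guarantee pays for their rejection, and \eqref{eq:ellall} spends that payment on coverage. Extracting a uniform component from a $p$-value distribution is familiar from \citet{GW04}. Here the component is chosen to contain every sign error.

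In general, evaluating $h_i$ means rerunning the rule along one coordinate. For many step-up rules $h_i(x)$ is a constant multiple of $\one(|x|\ge x_{i,\hat t})$, and the inequality in \eqref{eq:ellall} becomes $\bar F_{i,\theta}(z_i)>\hat t\,L_{i,\theta}(0)/2$.

\section{Coverage control under dependence}\label{sec:dep}

Now let $\bz\sim N(\btheta,\Sigma)$, where $\Sigma$ is a known correlation matrix with $i$th column $\Sigma_i$. \citet{LT24} study this model by simulation, and \citet{FL22} obtain $\FDRdir$ control in it for a dependence-adjusted BH procedure. We extend Algorithm~\ref{alg:sts} by combining it with three known tools: the conditioning and pruning of \citet{FL22}, data-dependent error budgets as in \citet{LFL22}, and pruning with a single uniform variable as in \citet{JC23}.

Put $\bz^{(i)}(x)\equiv\bz+(x-z_i)\Sigma_i$, a vector with $i$th coordinate $x$. Write $W(\mathbf{y})\equiv|\{j:|y_j|<x_\lambda\}|$.

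\begin{algo}[$\STSdir$ with confidence bounds under known correlation]\label{alg:dep}\leavevmode
\begin{enumerate}
\item For each $i$, compute
\[
B_i(\theta)\equiv\int_{-x_\lambda}^{x_\lambda}\frac{\phi(x-\theta)}{W(\bz^{(i)}(x))}\,dx .
\]
\item Let $r_i\ge1$ be the number of $\STSdir$ discoveries from the $p$-values of $\bz^{(i)}(0)$, after the $i$th $p$-value is replaced by zero. Put $t_i\equiv\min\{\lambda,\,qr_iB_i(0)\}$ and $\cR_+\equiv\{i:p_i\le t_i\}$.
\item Draw $U$ uniformly on $(0,1)$, independently of $\bz$. Let $K$ be the largest integer $k\ge0$ with $|\{i\in\cR_+:Ur_i\le k\}|\ge k$. Select $\cR\equiv\{i\in\cR_+:Ur_i\le K\}$.
\item For $i\in\cR$, report the interval of Algorithm~\ref{alg:sts}, with $t_i$ in place of $\hat t$ and $B_i(\theta)/B_i(0)$ in place of $w_i(\theta)$.
\end{enumerate}
\end{algo}

\begin{theorem}[FCR control under known correlation]\label{thm:dep}
Algorithm~\ref{alg:dep} has the following properties.
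\begin{enumerate}[label=(\alph*)]
\item For every $\btheta$ and $\Sigma$, the intervals are compatible and informative, and
\[
\FCR\le q,\qquad\FDRdir\le q\,\E\left[\frac{W+W_0}{2(1\vee W)}\right].
\]
\item If $\Sigma$ is the identity, its output is that of Algorithm~\ref{alg:sts} for every value of $U$.
\item Let $m\to\infty$. Suppose that the effects are uniformly bounded, that their empirical distribution converges weakly to some $G\ne\delta_0$, and that $\max_i\sum_j|\Sigma_{ij}|=o(m/\sqrt{\log m})$. Let $\cR_{\mathrm{STS}}$ be the set selected by $\STSdir$ from $\bz$. Then, in probability, $|\cR_{\mathrm{STS}}|/m$ has a positive limit and $|\cR\,\triangle\,\cR_{\mathrm{STS}}|/m\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dep}. The condition on $\Sigma$ in (c) holds for the autoregressive matrices simulated by Leung and Tran.

\section{Discussion}\label{sec:disc}

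Under the standard likelihood ratio assumption, an adaptive FDR procedure certifies more than signs. At the same level and with the same discoveries, it can bound each selected effect away from zero. For $\STSdir$ with normal data, Theorems~\ref{thm:sts}(c) and~\ref{thm:opt} describe how far this can go.

Some questions remain. Theorem~\ref{thm:opt} is asymptotic and concerns configurations in which the other effects are zero or large. Elsewhere, a different allocation of the error might give more useful intervals. We make no optimality claim for Algorithm~\ref{alg:all}, which may be expensive for an iterative rule such as ZDIRECT. Finally, Algorithm~\ref{alg:dep} is randomized and needs $\Sigma$, and we have established its power only under weak dependence.

\appendix

\section{Additional content for Section~\ref{sec:sts}}

\subsection{Proofs of Theorems~\ref{thm:sts} and~\ref{thm:bounded}}\label{app:sts}

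We work with the general construction \eqref{eq:gen}--\eqref{eq:genCI}, under Assumptions~\ref{as:sym} and~\ref{as:mlr}. Four lemmas are needed. The first three concern a single coordinate and a fixed threshold.

\begin{lemma}\label{lem:mlr}
Let $\theta>0$. The function $t\mapsto F_\theta(-x_t)/t$ is non-decreasing on $(0,1]$. For $0<t\le\lambda$,
\[
F_\theta(-x_t)\le\frac t2\min\{1,w(\theta)\}.
\]
\end{lemma}

\begin{proof}
The number $2F_\theta(-x_t)/t$ is the average, with weight $f_0$, of the non-decreasing function $L_\theta$ over $(-\infty,-x_t]$. This average is non-decreasing in the right endpoint, and is at most the average over $\mathbb{R}$, which is $1$. For $t\le\lambda$, it is also at most the average over the interval $(-x_\lambda,x_\lambda)$ lying to its right, which is $w(\theta)$.
\end{proof}

The monotonicity in Lemma~\ref{lem:mlr} is also in \citet[Lemma A.2]{LT24}.

\begin{lemma}\label{lem:one}
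Fix $t\in(0,\lambda]$ and $\alpha=t/\kappa$. For $|z|\ge x_t$, let $CI$ be the interval defined by \eqref{eq:genCI}. Then, for every $\theta\in\mathbb{R}$,
\[
P_\theta(|z|\ge x_t,\ \theta\notin CI)\le\alpha\,w^\eps(\theta).
\]
\end{lemma}

\begin{proof}
Let $\theta>0$ and $a\equiv\max\{F_\theta(-x_t),\eps\alpha/2\}$. Lemma~\ref{lem:mlr} and the inequalities $t/2\le\alpha$ and $\eps\le w^\eps$ give $a\le\alpha w^\eps(\theta)$.

A failure to cover occurs in one of three ways. If $z\le-x_t$, or if $z\ge x_t$ and $\theta>v$, then $F_\theta(z)\le a$. If $z\ge x_t$ and $\theta<\ell$, then $\bar F_\theta(z)\le\alpha w^\eps(\theta)-a$. Since $F_\theta(z)$ is uniform, the total probability is at most $\alpha w^\eps(\theta)$. The case $\theta<0$ follows by reflection.

Let $\theta=0$, so that $w^\eps(0)=1$. If $\kappa=1$, the probability is $t=\alpha$. If $\kappa>1$, positive observations contribute $t/2$. The interval for a negative observation then excludes zero only if $F_0(z)+t/2\le\alpha$, an event of probability $\alpha-t/2$.
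\end{proof}

\begin{lemma}\label{lem:normal}
In the normal model, let $(\eps,\kappa)=(0,1)$ and $0<t\le\lambda$. For $\theta>0$ put
\[
b_t(\theta)\equiv\theta+\bar\Phi^{-1}\bigl(tw(\theta)-\Phi(-x_t-\theta)\bigr).
\]
Then $b_t(\theta)\ge x_t$, and for $z>x_t$ we have $\theta<\ell$ if and only if $z>b_t(\theta)$. Equality holds in Lemma~\ref{lem:one} for every $\theta\in\mathbb{R}$. Finally, $\ell=(z+x_\lambda)/2+o(1)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
An interval symmetric about zero has its largest normal probability at $\theta=0$. Hence $tw(\theta)\le t\le P_\theta(|z|\ge x_t)$. With Lemma~\ref{lem:mlr}, this shows that $b_t(\theta)$ is finite and at least $x_t$.

Fix $z>x_t$ and define
\[
D(\theta)\equiv\bar\Phi(z-\theta)+\Phi(-x_t-\theta)-tw(\theta)=\int k(x)\phi(x-\theta)\,dx,
\]
where $k(x)\equiv\one(x\ge z)+\one(x\le-x_t)-t\,\one(|x|<x_\lambda)/(1-\lambda)$. Then $D(0)<0$ and $D(\theta)\to1$ as $\theta\to\infty$. Since $k(x)(x^2-x_\lambda^2)\ge0$, the function $H(\theta)\equiv e^{\theta^2/2}D(\theta)$ satisfies
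\[
H''(\theta)-x_\lambda^2H(\theta)=\int k(x)(x^2-x_\lambda^2)e^{\theta x}\phi(x)\,dx>0 .
\]
So $H$ has no non-negative local maximum. Consequently, if $D(\theta)\le0$ for some $\theta>0$, then $D<0$ on $[0,\theta)$. It follows that $D$ has exactly one positive zero, namely $\ell$, and that $D$ is negative on $[0,\ell)$ and positive on $(\ell,\infty)$. Thus $\theta<\ell$ is equivalent to $D(\theta)<0$, that is, to $z>b_t(\theta)$.

For $\theta>0$, the probability in Lemma~\ref{lem:one} is therefore $\Phi(-x_t-\theta)+\bar\Phi(b_t(\theta)-\theta)=tw(\theta)$. The case $\theta<0$ is symmetric, and the case $\theta=0$ is immediate.

For the last claim, fix $\delta\ne0$ and put $\theta=(z+x_\lambda)/2+\delta$ and $y=(z-x_\lambda)/2$. By Lemma~\ref{lem:mlr},
\[
\bar\Phi(y-\delta)-tw(\theta)\le D(\theta)\le\bar\Phi(y-\delta)-tw(\theta)/2 .
\]
As $z\to\infty$, we have $(1-\lambda)w(\theta)\sim\bar\Phi(y+\delta)$. The ratio $\bar\Phi(y-\delta)/\bar\Phi(y+\delta)$ tends to $\infty$ if $\delta>0$ and to $0$ if $\delta<0$. Hence $D(\theta)$ eventually has the sign of $\delta$.
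\end{proof}

\begin{lemma}\label{lem:loo}
Let $\hat m_i$, $t_i$ and $r_i$ be the values of $\hat m$, $\hat t$ and $|\cR|$ when $p_i$ is replaced by zero. Then $r_i\ge1$ and $t_i=\min\{\lambda,\kappa qr_i/\hat m_i\}$. Moreover, $i\in\cR$ if and only if $p_i\le t_i$, and in that case $\hat t=t_i$ and $|\cR|=r_i$.
\end{lemma}

\begin{proof}
Since $|\cR(t)|$ is non-decreasing, the supremum in \eqref{eq:gen} is attained. If it is below $\lambda$, the constraint holds there with equality, since otherwise a larger $t$ would be feasible. A zero $p$-value is always selected, so $r_i\ge1$, and the formula for $t_i$ follows.

Each of the events $\{p_i\le\hat t\}$ and $\{p_i\le t_i\}$ implies $p_i\le\lambda$, and hence $\hat m=\hat m_i$. The feasible sets defining $\hat t$ and $t_i$ then agree on $[p_i,\lambda]$. If either maximum lies in this range, the two maxima are equal, and so are the selected sets.
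\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $\psi(p)\equiv\eps+(1-\eps)\one(p>\lambda)/(1-\lambda)$. Then $\E\psi(p_i)=w_i^\eps(\theta_i)$ and $\hat m_i\ge\sum_j\psi(p_j)$. The triple $(\hat m_i,t_i,r_i)$ is independent of $z_i$. We use Lemma~\ref{lem:loo}, and then Lemma~\ref{lem:one} conditionally on $(z_j)_{j\ne i}$, to obtain
\begin{equation}\label{eq:main}
\begin{aligned}
\FCR&=\sum_i\E\left[\frac{\one(p_i\le t_i,\ \theta_i\notin CI_i)}{r_i}\right]
\le\sum_i\E\left[\frac{t_i\,w_i^\eps(\theta_i)}{\kappa r_i}\right]\\
&\le q\sum_i\E\left[\frac{w_i^\eps(\theta_i)}{\hat m_i}\right]
=q\,\E\left[\sum_i\frac{\psi(p_i)}{\hat m_i}\right]
\le q\,P\Bigl(\sum_j\psi(p_j)>0\Bigr)\le q .
\end{aligned}
\end{equation}

In the normal model, consider $z_i>0$. If $\eps>0$, then $v_i=z_i+\bar\Phi^{-1}(\eps\alpha/2)$ is finite. Suppose also that $\kappa<2$, and put $\eta\equiv\eps t(1/\kappa-1/2)=\bar\Phi(d)$, where $t=\hat t$. Since $\kappa\ge1$, we have $\eps\alpha/2\ge\eta$, so $v_i\le z_i+d$. For $\theta\ge0$, Lemma~\ref{lem:mlr} gives
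\[
\alpha w^\eps(\theta)-F_\theta(-x_t)\ge(\alpha-t/2)w^\eps(\theta)\ge\eta,
\qquad
\alpha w^\eps(\theta)-\eps\alpha/2\ge\eps\alpha/2\ge\eta .
\]
The inequality defining $\ell_i$ therefore requires $\bar\Phi(z_i-\theta)>\eta$. Hence $\ell_i\ge z_i-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sts}]
Here $(\eps,\kappa)=(0,1)$ and $\hat m_i=(1+W_{-i})/(1-\lambda)$, where $W_{-i}\equiv W-\one(p_i>\lambda)$.

(a) The FCR bound is \eqref{eq:main}. Since $t_i$ is independent of $p_i$, almost surely every positive discovery has $z_i>x_{i,\hat t}$. At $\theta=0$, the left side of the inequality in \eqref{eq:ell} is then $\bar F_{i,0}(z_i)+\hat t/2<\hat t$, while the right side is $\hat t$. By Assumption~\ref{as:cont} and Scheff\'e's lemma, both sides are continuous at $\theta=0$. Hence $\ell_i>0$.

(b) Let $e_i$ be the conditional probability, given $(z_j)_{j\neq i}$, that $i$ is selected with a wrong sign. Then $\FDRdir=\sum_i\E[e_i/r_i]$. Put $a_i=1$ if $\theta_i=0$ and $a_i=1/2$ otherwise. Lemma~\ref{lem:mlr} gives $e_i\le a_it_iw_i(\theta_i)$. As in \eqref{eq:main},
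\[
\FDRdir\le q\sum_ia_i\,\E\left[\frac{\one(p_i>\lambda)}{1+W_{-i}}\right]=q\,\E\left[\frac{W+W_0}{2(1\vee W)}\right].
\]
Lemma~\ref{lem:mlr} also gives $e_i\le c_it_i$ and $c_i\le w_i(\theta_i)$. By independent thinning, we can thus construct independent Bernoulli variables $J_i\le\one(p_i>\lambda)$ with means $(1-\lambda)c_i$. Then
\[
\FDRdir\le q\sum_i\E\left[\frac{(1-\lambda)c_i}{1+W_{-i}}\right]
\le q\sum_i\E\left[\frac{J_i}{1+\sum_{j\ne i}J_j}\right]=q\,P\Bigl(\sum_jJ_j\ge1\Bigr),
\]
which is the second bound.

(c) By Lemma~\ref{lem:normal} and independence, coordinate $i$ contributes exactly
\[
\E\left[\frac{t_iw(\theta_i)}{r_i}\right]=\E\left[\frac{\one(p_i>\lambda)\,t_i}{(1-\lambda)r_i}\right]
\]
to the FCR. On $\{p_i>\lambda\}$ we have $\hat m_i=W/(1-\lambda)$ and $r_i\le m+1-W$. If $\cE$ also occurs, then $qr_i/\hat m_i\le\lambda$, so $t_i/((1-\lambda)r_i)=q/W$. Therefore
\begin{equation}\label{eq:lower}
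\E\left[\frac{\one(i\in\cR,\ \theta_i\notin CI_i)}{1\vee|\cR|}\right]\ge q\,\E\left[\one_{\cE}\,\frac{\one(p_i>\lambda)}{1\vee W}\right].
\end{equation}
Summing over $i$ proves the claim, because $W\ge1$ on $\cE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use the notation of Lemma~\ref{lem:loo}. The law of $(\hat m_1,t_1,r_1)$ does not depend on $\theta_1$. By the law of large numbers, $\hat m_1/m\to\pi$ and $|\cR(t)|/m\to\pi t+1-\pi$ in probability. By monotonicity the second limit is uniform on compact subsets of $(0,\lambda]$, and it is unaffected by setting $p_1=0$. The function $\pi t-q(\pi t+1-\pi)$ is strictly increasing and vanishes at $t_*\in(0,\lambda)$. Hence
\begin{equation}\label{eq:lim}
t_1\to t_*,\qquad r_1/m\to\pi t_*/q\qquad\text{in probability.}
\end{equation}

\emph{Step 1: the error left for the first coordinate.} Work under $P_{m,\theta}$ with $\theta>0$. The variable $W_0$ is binomial with parameters $m_0$ and $1-\lambda$, so $\E[1/(1+W_0)]\le1/((1-\lambda)(m_0+1))$. The event $\cE$ is increasing in $W$, and $W\ge W_0$. The condition $t_*<\lambda$ is equivalent to
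\[
\lambda\pi(1-\lambda)>q(1-\lambda)\bigl(1-\pi(1-\lambda)\bigr).
\]
Hoeffding's inequality therefore gives $P(\cE^c)=o(1/m)$.

Compatible intervals never cover zero, so \eqref{eq:lower} holds for $CI_i'$ whenever $\theta_i=0$. The zero effects thus contribute to the FCR at least
\[
qP(\cE)-q\sum_{j:\theta_j\ne0}\E\left[\frac{\one(p_j>\lambda)}{1+W_0}\right]
\ge qP(\cE)-\frac{q}{m_0+1}\sum_{j:\theta_j\ne0}w(\theta_j).
\]
The large effects add at most $m\bar\Phi(\sqrt{2\log m})/(1-\lambda)=o(1)$ to the last sum. Since the FCR is at most $q$, we conclude that
\[
\E\left[\frac{\one(1\in\cR,\ \theta\notin CI_1')}{r_1}\right]\le\frac{q\,w(\theta)+o(1)}{\pi m}.
\]
Restrict the expectation to $\{r_1\le(\pi t_*/q+\delta)m\}$, use \eqref{eq:lim}, and let $\delta\downarrow0$. This gives
\begin{equation}\label{eq:nec}
\limsup_{m\to\infty}P_{m,\theta}(1\in\cR,\ \theta\notin CI_1')\le t_*w(\theta).
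\end{equation}

\emph{Step 2: part (a).} On the event $\{1\in\cR,\ z_1<0\}$, both $CI_1$ and $CI_1'$ exclude $\theta$. By \eqref{eq:lim}, its probability tends to $\Phi(-x_{t_*}-\theta)$ under $P_{m,\theta}$, and it also converges under $P_{m,\theta'}$. Let $A_m\equiv\{1\in\cR,\ z_1>0,\ \theta\notin CI_1'\}$. By \eqref{eq:nec},
\[
\limsup_mP_{m,\theta}(A_m)\le t_*w(\theta)-\Phi(-x_{t_*}-\theta)=\bar\Phi(b_{t_*}(\theta)-\theta).
\]
The likelihood ratio of $P_{m,\theta'}$ to $P_{m,\theta}$ is an increasing function of $z_1$ alone. The Neyman--Pearson lemma therefore yields
\[
\limsup_mP_{m,\theta'}(A_m)\le\bar\Phi(b_{t_*}(\theta)-\theta').
\]
By Lemma~\ref{lem:normal}, the corresponding event for $CI_1$ is $\{z_1>b_{t_1}(\theta)\}$, up to a null set. By \eqref{eq:lim}, its probability under $P_{m,\theta'}$ tends to this same bound. This proves (a).

\emph{Step 3: part (b).} Let $A_m'\equiv\{1\in\cR,\ z_1>0,\ CI_1'\subseteq[-M,M]\}$ and take $\theta>\max(M,\theta')$. On $A_m'$ we have $\theta\notin CI_1'$ and $z_1\ge x_\lambda$. The likelihood ratio of $P_{m,\theta'}$ to $P_{m,\theta}$ is at most $\phi(x_\lambda-\theta')/\phi(x_\lambda-\theta)$ on this event. By \eqref{eq:nec} and the bound $(1-\lambda)w(\theta)\le\bar\Phi(\theta-x_\lambda)$,
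\[
\limsup_mP_{m,\theta'}(A_m')\le\frac{t_*\,\phi(x_\lambda-\theta')}{1-\lambda}\cdot\frac{\bar\Phi(\theta-x_\lambda)}{\phi(\theta-x_\lambda)} .
\]
The right side tends to zero as $\theta\to\infty$. Discoveries with $z_1<0$ are handled by reflection. \qed

\section{Additional content for Section~\ref{sec:all}}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

Fix $\btheta$ and write $L_i\equiv L_{i,\theta_i}$. Note that $h_i(z_i)=\one(i\in\cR)/(1\vee|\cR|)$, and that the function $h_i$ depends only on $(z_j)_{j\ne i}$.

\begin{lemma}\label{lem:latent}
Let $\gamma_i:\mathbb{R}\to[0,1]$ be measurable and put $g_i\equiv\gamma_iL_i$. Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the rule satisfies (V1), and each $g_i(x)$ is non-increasing in $|x|$ on each open half-line;
\item the rule satisfies (V2), and each $g_i(x)+g_i(-x)$ is constant in $x>0$.
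\end{enumerate}
Then $\sum_i\E[\gamma_i(z_i)h_i(z_i)]\le q$.
\end{lemma}

\begin{proof}
Given the data, place each $i$ in a random set $\cN$ with probability $\gamma_i(z_i)$, independently. The sum to be bounded equals $\E[|\cR\cap\cN|/(1\vee|\cR|)]$. The triples $(p_i,s_i,\one(i\in\cN))$ are independent across $i$. By Assumption~\ref{as:sym} and a change of variable,
\[
P(p_i\in dp,\ s_i=\pm1,\ i\in\cN)=\tfrac12\,g_i(\pm x_{i,p})\,dp .
\]

In case (i), condition on $\cN$ and on all the signs. The $p$-values remain independent and have densities. Since $x_{i,p}$ decreases in $p$, those indexed by $\cN$ have non-decreasing densities. In case (ii), condition on $\cN$ only. The $p$-values again remain independent with densities, and those indexed by $\cN$ are uniform. In both cases \eqref{eq:fdr} holds conditionally, and averaging completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
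If $\theta_i=0$, take $\gamma_i\equiv1$. If $\theta_i>0$, take $\gamma_i(x)=1$ for $x\le0$, and for $x>0$ define $\gamma_i=g_i/L_i$ by
\[
g_i(x)=
\begin{cases}
L_i(0)&\text{under (V1)},\\
L_i(0)-L_i(-x)&\text{under (V2), for part (a)},\\
2L_i(0)-L_i(-x)&\text{under (V2) and \eqref{eq:mid}, for part (b)}.
\end{cases}
\]
For $\theta_i<0$, use the reflected definition. When $\theta_i>0$ and $x>0$, Assumption~\ref{as:mlr} gives $L_i(-x)\le L_i(0)\le L_i(x)$. Using also \eqref{eq:mid} in the third case, we get $0\le\gamma_i\le1$. The first choice satisfies condition (i) of Lemma~\ref{lem:latent}, and the other two satisfy condition (ii).

(a) We have $\gamma_i(z_i)=1$ whenever $\sgn(z_i)\ne\sgn(\theta_i)$. Hence $\FDRdir\le\sum_i\E[\gamma_i(z_i)h_i(z_i)]\le q$.

(b) By Lemma~\ref{lem:latent}, it suffices to show that, conditionally on $(z_j)_{j\ne i}$,
\begin{equation}\label{eq:charge}
\E[h_i(z_i)\one(\theta_i\notin CI_i)]\le\E[h_i(z_i)\gamma_i(z_i)].
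\end{equation}
This is immediate if $\theta_i=0$. By reflection, assume $\theta_i>0$. Negative values of $z_i$ contribute equally to the two sides. On $(0,\infty)$, define the finite atomless measure $\mu(dx)\equiv h_i(x)f_{i,\theta_i}(x)\,dx$, and put $C\equiv L_i(0)\int_0^\infty h_if_{i,0}$.

If $i$ is selected at $z_i=y>0$ and $\theta_i\notin CI_i$, then $\theta_i<\ell_i$, so $\mu([y,\infty))\le C$ by \eqref{eq:ellall}. The set of $y>0$ satisfying this inequality is empty or is a half-line of $\mu$-measure at most $C$. Positive values therefore contribute at most $C$ to the left side of \eqref{eq:charge}. To the right side they contribute $\int_0^\infty h_ig_if_{i,0}$. This is at least $C$, because $g_i\ge L_i(0)$ on $(0,\infty)$ for the first and third choices of $g_i$.

(c) Condition on $(z_j)_{j\ne i}$ and put $y_0\equiv\inf\{y>0:\int_0^yh_if_{i,0}>0\}$. Then $h_i=0$ almost everywhere on $(0,y_0)$, so a positive discovery almost surely has $z_i>y_0$. In that case, at $\theta=0$ the left side of the inequality in \eqref{eq:ellall} is strictly smaller than the right side. Since $0\le h_i\le1$, Assumption~\ref{as:cont} and Scheff\'e's lemma make both sides continuous at $\theta=0$. Hence $\ell_i>0$.
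\end{proof}

\section{Additional content for Section~\ref{sec:dep}}

\subsection{Proof of Theorem~\ref{thm:dep}}\label{app:dep}

The following pruning inequality is known \citep{JC23}. We include its short proof.

\begin{lemma}\label{lem:prune}
In Algorithm~\ref{alg:dep}, $\E[\one(i\in\cR)/(1\vee|\cR|)\mid\bz]\le\one(p_i\le t_i)/r_i$.
\end{lemma}

\begin{proof}
Fix $\bz$ and $i\in\cR_+$. Then $K=K(U)$ is non-increasing in $U$, and $|\cR|\ge K$. The set $I\equiv\{u\in(0,1):ur_i\le K(u)\}$ is therefore empty or an interval with endpoints $0$ and $u_*>0$. In the second case, for $u\le u'$ in $I$ we have $K(u)\ge K(u')\ge u'r_i$. Hence $K\ge u_*r_i$ on $I$, and the expectation is at most $u_*/(u_*r_i)=1/r_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
(a) The vector $T_i\equiv\bz^{(i)}(0)$ is independent of $z_i$, and $\bz^{(i)}(x)=T_i+x\Sigma_i$. Thus $B_i$, $r_i$ and $t_i$ are functions of $T_i$, and
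\[
B_i(\theta_i)=\E\left[\frac{\one(p_i>\lambda)}{1\vee W}\ \Big|\ T_i\right].
\]
The function $\tilde w_i(\theta)\equiv B_i(\theta)/B_i(0)$ is an average of $L_\theta$ under a probability measure on $(-x_\lambda,x_\lambda)$. It is continuous, with $\tilde w_i(0)=1$. As in Lemma~\ref{lem:mlr}, for $\theta_i\ne0$,
\begin{equation}\label{eq:depsign}
P(p_i\le t_i,\ \sgn(z_i)\ne\sgn(\theta_i)\mid T_i)\le t_i\tilde w_i(\theta_i)/2 .
\end{equation}
When $(\eps,\kappa)=(0,1)$, the proof of Lemma~\ref{lem:one} uses only this inequality and the value of the weight at zero. That lemma therefore applies conditionally on $T_i$, with weight $\tilde w_i$. The intervals can be defined for all $i\in\cR_+$ and do not depend on $U$. By Lemma~\ref{lem:prune},
\[
\FCR\le\sum_i\E\left[\frac{t_i\tilde w_i(\theta_i)}{r_i}\right]\le q\sum_i\E[B_i(\theta_i)]=q\,P(W\ge1).
\]
Using \eqref{eq:depsign} for the non-zero effects gives the bound on $\FDRdir$ in the same way. The intervals are compatible by definition, and informative by the argument for Theorem~\ref{thm:sts}(a).

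(b) If $\Sigma$ is the identity, then $W(\bz^{(i)}(x))=1+W_{-i}$ for $|x|<x_\lambda$, so $B_i(\theta)=w(\theta)/\hat m_i$. Hence $\tilde w_i=w$, and $r_i$ and $t_i$ are those of Lemma~\ref{lem:loo}. By that lemma, $\cR_+$ is the $\STSdir$ set, and $(t_i,r_i)=(\hat t,|\cR_+|)$ for $i\in\cR_+$. It follows that $K=|\cR_+|$ and $\cR=\cR_+$.

(c) All limits below are in probability. Put $\rho_m\equiv\max_im^{-1}\sum_j|\Sigma_{ij}|$. By Gebelein's inequality, square-integrable functions of $z_i$ and of $z_j$ have correlation at most $|\Sigma_{ij}|$ in absolute value. The empirical distribution function of $\bz$ thus has variance at most $\rho_m/4$ at each point. It converges to the distribution function of $G*N(0,1)$.

For $|x|\le x_\lambda$, the mean absolute difference between the coordinates of $\bz^{(i)}(x)$ and of $\bz$ is at most $(x_\lambda+\max_j|z_j|)\rho_m$. This tends to zero, since $\max_j|z_j|=O_P(\sqrt{\log m})$. Consequently, the empirical distribution functions of the $p$-values of $\bz$ and of $\bz^{(i)}(x)$ converge to the continuous function
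\[
Q(t)\equiv\int P_\theta(p\le t)\,dG(\theta),
\]
uniformly in $t$, $i$ and $|x|\le x_\lambda$. Replacing one $p$-value by zero does not affect this.

Since $G\ne\delta_0$, the derivative $Q'(t)=\int e^{-\theta^2/2}\cosh(\theta x_t)\,dG(\theta)$ is positive, strictly decreasing, and unbounded as $t\downarrow0$. So $Q(t)/t$ decreases strictly from $+\infty$. Put
\[
\pi_\lambda\equiv\frac{1-Q(\lambda)}{1-\lambda}>0,\qquad\tau\equiv\sup\{t\le\lambda:\pi_\lambda t\le qQ(t)\}>0 .
\]
Then $\tau=\min\{\lambda,\,qQ(\tau)/\pi_\lambda\}$. By the strict monotonicity of $Q(t)/t$, the $\STSdir$ thresholds of all the above $p$-value vectors converge uniformly to $\tau$. Hence $|\cR_{\mathrm{STS}}|/m\to Q(\tau)>0$ and, uniformly in $i$,
\[
r_i/m\to Q(\tau),\qquad mB_i(0)\to1/\pi_\lambda,\qquad t_i\to\tau .
\]
It follows that $|\cR_+\triangle\,\cR_{\mathrm{STS}}|/m\to0$ and $|\cR_+|/\max_ir_i\to1$. Finally, $\cR=\cR_+$ whenever $U\le|\cR_+|/\max_ir_i$, and this event has probability tending to one.
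\end{proof}

\end{document}
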